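\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\SL}{\mathcal{S}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Rates for Nesterov's Scheme and Its Differential Equation: Theory and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the ordinary differential equation (ODE) $\ddot X+(r/t)\dot X+\nabla f(X)=0$ with $f$ smooth and strongly convex, Su, Boyd and Cand\`es proved the rate $O(t^{-2r/3})$, suggested that $O(t^{-r})$ could be expected, and left the gap open. We close it. For condition number $\kappa$, the best exponent valid in all dimensions is exactly $2r(\sqrt\kappa+1)/(3\sqrt\kappa+1)$. The rate $t^{-r}$ is correct in dimension one, but it fails in dimension seven for every $\kappa>1$, and in that dimension $2r/3$ is the best exponent independent of $\kappa$. We also determine the worst-case error of the corresponding discrete scheme, for every $r>0$, all large $\kappa$ and every iteration, up to a constant factor and the constant in the eventual linear rate. In particular, the worst-case order of Nesterov's original method is not improved by strong convexity during the first $\kappa$ iterations.
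\end{abstract}

\section{Introduction}
Consider the problem
\[
\mbox{minimize}\quad f(x),
\]
where $f$ is $\mu$--strongly convex on $\R^n$ and has an $L$--Lipschitz gradient. Since $\mu$ is rarely known, a common choice is a momentum method that does not use it: starting from $y_0=x_0$,
\begin{equation}\label{scheme}
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+r-1}.
\end{equation}
The value $r=3$ gives the method of \citet{nesterov}. \citet{SBC} identified the limit of \eqref{scheme} for small step sizes as
\begin{equation}\label{ode}
\ddot X+\frac rt\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0,
\end{equation}
and used it to ask how much the scheme profits from strong convexity that it is not told about. For $f=\|x\|^2/2$ the error of \eqref{ode} is of order $t^{-r}$. They suggested that the same rate could be expected in general, proved $O(t^{-2r/3})$ for $r\ge3$, and left the gap as a problem (their Section 4.3). For the scheme they proved a bound of order $\sqrt\kappa/k^3$ when $r\ge 9/2$, where $\kappa=L/\mu$, and raised the possibility of a cubic rate already at $r=3$ (their Section 3.2).

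The exponent $2r/3$ has since reappeared many times. For $r<3$ it holds without strong convexity, both for the ODE and for the scheme \citep{ACR,AAD20}, and it is attained in continuous time by $|x|$ \citep{AAD18}. Under quadratic growth it holds for the scheme with $r\ge3$ \citep{ADR24}. A recent computer-assisted search for Lyapunov functions again arrives at $2r/3$ \citep{TT}. The closest work to ours is that of \citet{ADR19}, who obtain the exponent $2qr/(q+2)$ under the flatness condition $\ip{\nabla f(x)}{x-x^\star}\ge q(f(x)-f^\star)$, together with a growth condition when $r$ is large. They show that this exponent is attained by $|x|^q$. These examples do not decide the question, since $|x|^q$ has no Lipschitz gradient when $q<2$. For the scheme, linear convergence eventually sets in \citep{LSY}; for $s<1/L$, \citet{Bao} prove a bound of order $(1-(1-Ls)\mu s/3)^k/k^2$. We know of no lower bound matching the polynomial factor.

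In this work, we find the sharp exponents. For the ODE the answer is neither $r$ nor $2r/3$. It is $\theta r$, where
\begin{equation}\label{theta}
\theta=\theta(\kappa)=\frac{2(\sqrt\kappa+1)}{3\sqrt\kappa+1}
\end{equation}
decreases from $1$ to $2/3$ as $\kappa$ grows from $1$ to $\infty$. For the scheme with $s=1/L$, the worst-case error is
\begin{equation}\label{Bk}
\Theta(1)\,L\|x_0-x^\star\|^2\,B_k\,\e^{-\Theta(k/\kappa)},\qquad
B_k=\max_{1\le T\le\min\{k,\sqrt\kappa\}}\ \frac1{T^2}\Big(\frac Tk\Big)^{2r/3}.
\end{equation}
The lower bounds are the main contribution. We next describe the mechanism behind them and what they say about the constant 3.

\subsection{From Exponent $r$ to Exponent $2r/3$}
The energy $H=f(X)-f^\star+\|\dot X\|^2/2$ obeys $\dot H=-(r/t)\|\dot X\|^2$, so friction acts only on its kinetic part. The decay is therefore governed by the ratio $\|\dot X\|^2/H$, averaged over an oscillation. This ratio is $1$ in a quadratic well and $2/3$ in a cone.

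A smooth strongly convex function can resemble a cone over some range of energies, but it must compensate over another range. In one dimension the two effects cancel exactly. In higher dimensions, different coordinates can be cone-like at different energies, and a trajectory that keeps moving its energy to the most favorable coordinate never pays the compensation. The force needed for these moves is as small as the friction. We show that it can be written as the gradient of an arbitrarily small perturbation of $f$.

Switching between families of periodic orbits in order to defeat an adiabatic invariant is an idea from Hamiltonian dynamics, where \citet{GT} use chaotic motion to do the switching. Fitting a function to a prescribed trajectory is standard in worst-case analysis \citep{THG}, and rotating trajectories were used by \citet{GTD} against the heavy-ball method.

\subsection{The Phase Transition Revisited}
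By \eqref{theta}, the rate $O(1/t^2)$ holds for all objectives of condition number $\kappa$ if and only if
\[
r\ge\frac{3\sqrt\kappa+1}{\sqrt\kappa+1}.
\]
The constant 3 is thus the limit of a family of thresholds that starts at 2. For every $r<3$ we obtain a single strongly convex function on $\R^7$ with Lipschitz gradient along which $t^2(f(X(t))-f^\star)\to\infty$.

The same transition is visible in \eqref{Bk}. A worst-case run makes the usual progress $1/T^2$ until some iteration $T$, and then oscillates while losing energy with exponent $2r/3$. It is worst to start oscillating at once if $r<3$, and as late as possible if $r>3$. At $r=3$ all starting times are equally bad.

\subsection{Outline and Notation}
Section \ref{sec:upper} proves upper bounds for the ODE, and Section \ref{sec:lower} constructs trajectories that match them. Section \ref{sec:discrete} treats the scheme. Two proofs are placed in the appendices.

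We write $\SL(\R^n)$ for the class of $\mu$--strongly convex functions with $L$--Lipschitz gradient, $x^\star$ for the minimizer and $f^\star=f(x^\star)$. In proofs of upper bounds we take $x^\star=0$ and $f^\star=0$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants, and $c,C$ denote positive constants that may change from line to line.

Our main arguments for the ODE apply to the more general equation
\begin{equation}\label{gode}
\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad\dot X(0)=0,
\end{equation}
of the type studied by \citet{CEG}. We call $\gamma$ a \emph{slow friction} if it is $C^2$, positive and nonincreasing on $(0,\infty)$, is either bounded or equal to $r/t$ near $0$, and satisfies
\[
\gamma\to0,\qquad \dot\gamma/\gamma\to0,\qquad\ddot\gamma/\gamma\to0,\qquad \Gamma(t):=\int_1^t\gamma\to\infty\qquad (t\to\infty).
\]
Examples are $r/t$, for which $\e^{-\Gamma(t)}=t^{-r}$, and $(1+t)^{-a}$ with $0<a<1$. Equation \eqref{gode} has a unique global solution; for the singular case see Theorem 1 and Section 4 of \citet{SBC}.

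\section{Upper Bounds for the ODE}\label{sec:upper}
\subsection{Arbitrary Dimension}
The first lemma measures how closely a function in $\SL$ can resemble a cone. Put $c_\kappa=\sqrt\kappa/(\sqrt\kappa+1)$, so that $\theta=1/(c_\kappa+1/2)$.

\begin{lemma}\label{lm:flat}
Every $f\in\SL$ satisfies $f(x)-f^\star\le c_\kappa\ip{\nabla f(x)}{x-x^\star}$. Equality holds at $x=1$ for a function on $\R$ with $x^\star=0$ whose second derivative is $L$ on $(0,1-c_\kappa)$ and $\mu$ on $(1-c_\kappa,1)$.
\end{lemma}
\begin{proof}
Let $\psi(u)=f(ux)$. Then $\psi'(u)\le Lu\|x\|^2$ and $\psi'(u)\le\psi'(1)-\mu(1-u)\|x\|^2$ on $[0,1]$. Integrating the first bound up to $1-c_\kappa$ and the second from there on gives
\[
f(x)\le c_\kappa\psi'(1)+\tfrac12\big(L(1-c_\kappa)^2-\mu c_\kappa^2\big)\|x\|^2=c_\kappa\psi'(1).
\]
For the stated function each bound is an equality where it is used.
\end{proof}

Given this lemma, the exponent below is that of \citet{ADR19} with $q=1/c_\kappa$. We include a short proof, which also covers \eqref{gode}.

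\begin{theorem}\label{thm:upper}
For any $r>0$ and $f\in\SL$, the solution to \eqref{ode} satisfies
\[
f(X(t))-f^\star\le3\e^{r+1}\big(f(x_0)-f^\star\big)\Big(\frac{2r}{\sqrt\mu\,t}\Big)^{\theta r},\qquad t>0.
\]
For any slow friction, the solution to \eqref{gode} satisfies $f(X(t))-f^\star\le\e^{-(\theta-o(1))\Gamma(t)}$.
\end{theorem}
\begin{proof}
Let $\lambda=c_\kappa\theta=1-\theta/2$ and $G=H+\lambda\gamma\ip X{\dot X}$. By Lemma \ref{lm:flat},
\begin{align*}
\dot G&=-(1-\lambda)\gamma\|\dot X\|^2-\lambda\gamma\ip{\nabla f(X)}X+\lambda(\dot\gamma-\gamma^2)\ip X{\dot X}\\
&\le-\theta\gamma G+\lambda\big(\dot\gamma-(1-\theta)\gamma^2\big)\ip X{\dot X}.
\end{align*}
Strong convexity gives $|\ip X{\dot X}|\le H/\sqrt\mu$. Choose $t_*$ with $\gamma(t_*)\le\sqrt\mu/2$. For $t\ge t_*$ we have $H/2\le G\le3H/2$, so the last term is at most $2(|\dot\gamma|+\gamma^2)G/\sqrt\mu$. Integration yields
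\[
H(t)\le3H(t_*)\exp\Big(1-\theta\int_{t_*}^t\gamma+\frac2{\sqrt\mu}\int_{t_*}^t\gamma^2\Big).
\]
This proves the second claim. For the first take $t_*=2r/\sqrt\mu$, and use $H\le f(x_0)$, which also covers $t\le t_*$.
\end{proof}

\subsection{Dimension One}
On the line the expected rate is correct, whatever the condition number.

\begin{theorem}\label{thm:one}
Let $r>0$, $f\in\SL(\R)$ and $x_0\ne x^\star$. The solution to \eqref{ode} satisfies $H(t)\asymp t^{-r}$ as $t\to\infty$.
\end{theorem}

This is the classical adiabatic invariance of the action \citep{Arnold}. Appendix A checks that a Lipschitz derivative is enough for it. In particular, no one-dimensional example can show that Theorem \ref{thm:upper} is sharp.

\section{Slow Trajectories}\label{sec:lower}
We now state the main result on the ODE. In each part, one objective and one starting point work for all large times.

\begin{theorem}\label{thm:lower}
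Let $\gamma$ be a slow friction. Say that $p$ is attained in $\SL(\R^n)$ if, for some $f\in\SL(\R^n)$ and some $x_0$, the solution to \eqref{gode} satisfies
\[
f(X(t))-f^\star\ge\e^{-p\Gamma(t)}\quad\text{for all large }t.
\]
For the ODE \eqref{ode}, the right-hand side is $t^{-pr}$.
\begin{enumerate}
\item[(a)] If $\kappa>1$, every $p>\theta(\kappa)$ is attained in $\SL(\R^n)$ for some $n$.
\item[(b)] If $\kappa>1$, some $p<1$ is attained in $\SL(\R^7)$.
\item[(c)] Every $p>2/3$ is attained in $\SL(\R^7)$ for some $0<\mu<L$.
\end{enumerate}
\end{theorem}

We will prescribe a curve that almost solves the ODE for a simple objective, and then change the objective so that the curve solves it exactly. The tool for the second step is Whitney's extension theorem in the following form.

\begin{lemma}[\citealp{Whitney}; see also \citealp{LG}]\label{lm:whitney}
Let $(u_i,p_i,w_i)\in\R^n\times\R^n\times\R$ be any family such that, for all $i,j$,
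\begin{equation}\label{jets}
\|p_i-p_j\|\le\delta\|u_i-u_j\|,\qquad|w_j-w_i-\ip{p_i}{u_j-u_i}|\le\delta\|u_i-u_j\|^2.
\end{equation}
Then there is $W:\R^n\to\R$ with $W(u_i)=w_i$ and $\nabla W(u_i)=p_i$ whose gradient is $C_n\delta$--Lipschitz, where $C_n$ depends only on $n$.
\end{lemma}

\subsection{Circular Orbits}
Fix $\Lambda>1$ and put $P=2\log\Lambda$. A \emph{profile} is a function
\[
a(\rho)=\int_0^\rho(\rho-u)b(u)\,\d u,
\]
where $b:(0,\infty)\to(\mu,L)$ is $C^\infty$ and $b(\Lambda u)=b(u)$. Away from $0$, the function $z\mapsto a(|z|)$ on $\C=\R^2$ has Hessian eigenvalues $a''$ and $a'/\rho$. It therefore belongs to $\mathcal S_{\mu',L'}$ for some $\mu<\mu'\le L'<L$.

Without friction, this potential has a circular orbit of each radius $\rho$, with frequency $\sqrt{a'(\rho)/\rho}$, squared speed $\rho a'(\rho)$ and energy
\[
E(\rho)=a(\rho)+\rho a'(\rho)/2.
\]
Note that $0<E'(\rho)\le 2L\rho$ and $E(\Lambda\rho)=\Lambda^2E(\rho)$. Define the \emph{kinetic ratio}
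\[
\vartheta(\sigma)=\frac{\rho a'(\rho)}{E(\rho)},\qquad\text{where }E(\rho)=\e^{-\sigma}.
\]
It is smooth and $P$--periodic, with values in $[2/3,2]$ because $0\le a\le\rho a'$. Quadratic profiles have $\vartheta\equiv1$. We use two rescalings. Replacing $a(\rho)$ by $c^2a(\rho/c)$ translates $\vartheta$ by $2\log c$. Replacing it by $a(c\rho)$ leaves $\vartheta$ unchanged and multiplies the frequency at each energy by $c$.

For a positive $P$--periodic function $\Theta$, denote its harmonic mean by
\[
\mathrm{hm}(\Theta)=\Big(\frac1P\int_0^P\frac{\d\sigma}{\Theta(\sigma)}\Big)^{-1}.
\]

\subsection{Steering the Energy}
The next lemma says that the shares $\pi_j$ of the energy held by three or more planes can be prescribed at will.

\begin{lemma}\label{lm:steer}
Let $a_1,\dots,a_N$ be profiles with a common $\Lambda$, where $N\ge3$. Let $\pi_1,\dots,\pi_N$ be smooth positive $P$--periodic functions with sum $1$, and set
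\[
\Theta(\sigma)=\sum_j\pi_j(\sigma)\,\vartheta_j\big(\sigma-\log\pi_j(\sigma)\big).
\]
Then there are $\mu<\mu'\le L'<L$, a function $g\in\mathcal S_{\mu',L'}(\R^{2N})$ with $\min g=g(0)=0$, and a solution to $\ddot Z+\gamma\dot Z+\nabla g(Z)=0$ on some $[t_0,\infty)$ such that
\[
g(Z(t))\asymp\e^{-\mathrm{hm}(\Theta)\Gamma(t)}.
\]
\end{lemma}
\begin{proof}
Define $\rho_j(\sigma)$ by $E_j(\rho_j)=\pi_j(\sigma)\e^{-\sigma}$, let $\omega_j(\sigma)$ be the corresponding frequency, and put $R=\e^{-\sigma/2}$. The functions $\rho_j/R$ and $\omega_j$ are smooth, positive and periodic.

\emph{Removing resonances.} We may assume that
\begin{equation}\label{nonres}
\max_j|\e^{\mathrm i\omega_j(\sigma)\Delta}-1|>0\qquad\text{for all }\sigma\in\R,\ \Delta>0.
\end{equation}
Indeed, replace $a_j(\rho)$ by $a_j(c_j\rho)$ for $j=2,3$. This does not change $\Theta$, and it gives profiles if $c_2,c_3$ are near $1$. If \eqref{nonres} then fails, $(c_2,c_3)$ lies on a curve $\sigma\mapsto(q_2\omega_1/\omega_2,\,q_3\omega_1/\omega_3)$ with $q_2,q_3$ rational. These countably many smooth curves have zero area.

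\emph{An approximate solution.} For $t\ge1$ solve $\dot\sigma=\gamma\Theta(\sigma)$ and $\dot\varphi_j=\omega_j(\sigma)$. By periodicity, $\sigma(t)=\mathrm{hm}(\Theta)\Gamma(t)+O(1)$. Regarding $R,\rho_j,\omega_j$ as functions of $t$, set
\[
Z_j=\rho_j\e^{\mathrm i\varphi_j},\qquad g_0(z)=\sum_ja_j(|z_j|),\qquad D=\ddot Z+\gamma\dot Z+\nabla g_0(Z).
\]
Since $a_j'(\rho_j)=\rho_j\omega_j^2$, the defect is
\[
D_j=\big[\ddot\rho_j+\gamma\dot\rho_j+\mathrm i(2\dot\rho_j\omega_j+\rho_j\dot\omega_j+\gamma\rho_j\omega_j)\big]\e^{\mathrm i\varphi_j}.
\]
The first three time derivatives of $\rho_j$ are $O(\gamma R)$, and the first two of $\omega_j$ are $O(\gamma)$. Writing $\rho=(\rho_j)$, we also have
\[
\|\dot Z\|^2=\Theta\e^{-\sigma}+\|\dot\rho\|^2,\qquad g_0(Z)+\tfrac12\|\dot Z\|^2=\e^{-\sigma}+\tfrac12\|\dot\rho\|^2.
\]
The equation for $\sigma$ therefore cancels the leading part of the work done by $D$, leaving
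\[
\ip D{\dot Z}=\frac{\d}{\d t}\frac{\|\dot\rho\|^2}2+\gamma\|\dot\rho\|^2=-\dot w,\qquad w(t):=-\frac{\|\dot\rho(t)\|^2}2+\int_t^\infty\gamma\|\dot\rho\|^2.
\]
As $\gamma$ is nonincreasing and $\int_t^\infty\gamma R^2\le\frac32R(t)^2$, we conclude that
\begin{equation}\label{defect}
\|D\|+\|\dot D\|\le C\gamma R,\qquad|w|\le C\gamma^2R^2.
\end{equation}

\emph{Absorbing the defect.} Fix $\delta>0$. We claim that for large $t_0$ the triples $(Z(t),-D(t),w(t))$, $t\ge t_0$, satisfy \eqref{jets}. Consider times $t_0\le t<t'$.

Since $\|\dot Z\|\asymp R$ and $\|\ddot Z\|\le CR$, there is $\Delta_0>0$ such that $\|Z(t')-Z(t)\|\ge cR(t)(t'-t)$ whenever $t'-t\le\Delta_0$. For such pairs, $\|D(t')-D(t)\|\le C\gamma(t)R(t)(t'-t)$. The remainder in \eqref{jets} with base point $\bar t\in\{t,t'\}$ is
\[
\Big|\int_t^{t'}\ip{D(u)-D(\bar t)}{\dot Z(u)}\,\d u\Big|\le C\gamma(t)R(t)^2(t'-t)^2.
\]
So \eqref{jets} holds for these pairs with constant $C\gamma(t_0)$.

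For $t'-t\ge\Delta_0$, by \eqref{defect} it suffices to show that for any given $M$ and all large $t_0$,
\begin{equation}\label{sep}
\|Z(t')-Z(t)\|\ge M\gamma(t)R(t).
\end{equation}
The identity $\sum_jE_j(|Z_j|)=R^2$ gives $R(t)^2-R(t')^2\le CR(t)\|Z(t')-Z(t)\|$. Since $\Theta\ge2/3$, it follows that
\[
\|Z(t')-Z(t)\|\ge c_0R(t)\min\Big\{1,\int_t^{t'}\gamma\Big\}
\]
with $c_0>0$ independent of $M$. Put $\Delta_1=2M/c_0$. Because $\gamma(t)\to0$ and $\gamma(t+\Delta_1)/\gamma(t)\to1$, this proves \eqref{sep} for $t'-t\ge\Delta_1$. If $\Delta_0\le t'-t\le\Delta_1$, then
\[
Z_j(t')=Z_j(t)\big(\e^{\mathrm i\omega_j(t)(t'-t)}+o(1)\big)
\]
uniformly as $t\to\infty$. The left-hand side of \eqref{nonres} has a positive minimum on $[0,P]\times[\Delta_0,\Delta_1]$. Hence $\|Z(t')-Z(t)\|\ge c(M)R(t)$, and \eqref{sep} follows again. This proves the claim.

Letting $t'\to\infty$, we may add the triple $(0,0,0)$ to the family. Take $W$ from Lemma \ref{lm:whitney} and put $g=g_0+W$. For small $\delta$, this function lies in a class $\mathcal S_{\mu',L'}$ of the required kind. It satisfies $g(0)=0$ and $\nabla g(0)=0$, and $Z$ solves its ODE exactly. Finally, $g(Z)\asymp\|Z\|^2\asymp\e^{-\sigma}$.
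\end{proof}

\subsection{Starting from Rest}
The solution just constructed need not start with zero velocity. One more coordinate repairs this.

\begin{lemma}\label{lm:launch}
Let $g\in\mathcal S_{\mu',L'}(\R^n)$, where $\mu<\mu'\le L'<L$ and $\min g=g(0)=0$. Let $Z$ solve $\ddot Z+\gamma\dot Z+\nabla g(Z)=0$ on $[t_0,\infty)$. Then there are $f\in\SL(\R^{n+1})$ and $x_0$ such that the solution to \eqref{gode} satisfies $f(X(t))-f^\star\ge g(Z(t))$ for all large $t$.
\end{lemma}
\begin{proof}
Extend $Z$ to a solution on $(0,\infty)$. Let $\zeta$ solve $\ddot\zeta+\gamma\dot\zeta+\mu'\zeta=0$ with $\zeta(0)=1$ and $\dot\zeta(0)=0$. On some interval $(0,t_1]$ we have $\zeta>0$ and $\dot\zeta<0$. Since $\mu'\zeta^2+\dot\zeta^2$ decreases, $\sup_{t\ge t_1}\zeta(t)<1$. Thus we can choose $0<\tau<t_1/2$ such that $\zeta(t)\le\zeta(2\tau)$ for all $t\ge2\tau$.

Let $Y=\chi Z$, where $\chi$ is smooth, vanishes on $[0,\tau]$ and equals $1$ on $[2\tau,\infty)$. The defect $D=\ddot Y+\gamma\dot Y+\nabla g(Y)$ is Lipschitz and supported in $[\tau,2\tau]$. For $M\ge1$ put
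\[
X(t)=(Y(t),M\zeta(t)),\qquad w(t)=\int_t^\infty\ip D{\dot Y}.
\]
We check \eqref{jets} for the triples $(X(t),(-D(t),0),w(t))$, with the zero triple included as $t=\infty$.

For $t<t'$ let $\ell$ be the length of $[t,t']\cap[\tau,2\tau]$. Then $\|X(t')-X(t)\|\ge cM\ell$ and $\|D(t')-D(t)\|\le C\ell$, with constants independent of $M$. If both times lie in $[\tau,2\tau]$, the remainder is at most $C\ell^2$, by the integral formula in the previous proof. Otherwise $D$ vanishes at one of the two times, so $\|D\|\le C\ell$ on $[t,t']$. The remainder is then at most $C\ell^2+C\ell\|X(t')-X(t)\|$. Hence \eqref{jets} holds with $\delta=C/M$.

With $W$ from Lemma \ref{lm:whitney} and $M$ large, $f(x,z)=g(x)+\mu'z^2/2+W(x,z)$ belongs to $\SL$ and has $f^\star=f(0)=0$. The curve $X$ solves \eqref{gode} with $x_0=(0,M)$, and $W(X(t))=0$ for $t\ge2\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
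Given $N\ge3$ profiles with a common $\Lambda$, we first show that
\begin{equation}\label{var}
\text{every }p>\mathrm{hm}\big(\min\nolimits_j\vartheta_j\big)\text{ is attained in }\SL(\R^{2N+1}).
\end{equation}
Choose a periodic, piecewise constant index $j(\sigma)$ such that $\vartheta_{j(\sigma)}(\sigma)$ has harmonic mean less than $p$. Take smooth positive shares for which $\pi_{j(\sigma)}(\sigma)\to1$ almost everywhere. Then $\Theta(\sigma)\to\vartheta_{j(\sigma)}(\sigma)$ almost everywhere, while $2/3\le\Theta\le2$. So $\mathrm{hm}(\Theta)<p$ for suitable shares, and Lemmas \ref{lm:steer} and \ref{lm:launch} give \eqref{var}.

(a) Take $\Lambda$ large, and take $b$ close in $L^1(0,1)$ to the extremal second derivative in Lemma \ref{lm:flat}. Then $a(1)/a'(1)$ is close to $c_\kappa$, so $\vartheta<p$ on some open interval. Finitely many translates of this interval cover $\R/P\mathbb Z$. The corresponding rescaled profiles satisfy $\min_j\vartheta_j<p$ everywhere, and \eqref{var} applies, after repeating a profile if necessary.

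(b) Since $\theta(\kappa)<1$, part (a) provides a profile with $\vartheta<1$ on an interval. Together with two quadratic profiles it gives $\mathrm{hm}(\min_j\vartheta_j)<1$.

(c) Fix a smooth $\psi\ge0$ supported in $[1/2,1]$ with integral $1$. For large $\Lambda$ let
\[
b(u)=\Lambda^{-2}+\sum_{i\in\mathbb Z}\psi(\Lambda^iu),\qquad\mu=\Lambda^{-2}/2,\qquad L=2+\max\psi.
\]
On $[1,\Lambda/2]$ we have $a'(\rho)=\Lambda/(\Lambda-1)+\rho/\Lambda^2$. As $\Lambda\to\infty$, both $a(\rho)$ and $\rho a'(\rho)$ therefore equal $(1+o(1))\rho$, uniformly on $[\log\Lambda,\Lambda/2]$. So $\vartheta=2/3+o(1)$ on an interval of length $(1+o(1))\log\Lambda=(1/2+o(1))P$. Use this profile, its rescaling that translates $\vartheta$ by $P/2$, and one quadratic profile. Then $\mathrm{hm}(\min_j\vartheta_j)\to2/3$, and \eqref{var} completes the proof.\qed

\section{The Discrete Scheme}\label{sec:discrete}
A positive step size adds a dissipation of its own, which grows with the frequency of oscillation. The worst case for the scheme must therefore be found separately. Define
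\[
\mathrm{err}_k=\sup\frac{f(x_k)-f^\star}{L\|x_0-x^\star\|^2},
\]
where $x_k$ is given by \eqref{scheme} with $s=1/L$, and the supremum is over all $n$, all $f\in\SL(\R^n)$ and all $x_0\ne x^\star$. The quantity in \eqref{Bk} equals
\[
B_k=\begin{cases}k^{-2r/3},&r\le3,\\[2pt] k^{-2}\min\{1,\sqrt\kappa/k\}^{2r/3-2},&r\ge3.\end{cases}
\]

\begin{theorem}\label{thm:discrete}
For every $r>0$ there is a constant $C$, depending only on $r$, such that for all $\kappa\ge C$ and $k\ge1$,
\[
C^{-1}B_k\,\e^{-Ck/\kappa}\le\mathrm{err}_k\le CB_k\,\e^{-k/(4\kappa)}.
\]
\end{theorem}

For Nesterov's choice $r=3$, the theorem gives $\mathrm{err}_k\asymp1/k^2$ throughout $1\le k\le\kappa$. This is the same order as without strong convexity. The number of iterations needed to reach $\mathrm{err}_k\le\varepsilon$ is of order
\[
\varepsilon^{-1/2}\quad\text{if }\kappa^{-2}\le\varepsilon\le1,\qquad\qquad\kappa\log\frac2{\kappa^2\varepsilon}\quad\text{if }\varepsilon\le\kappa^{-2}.
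\]
Taking $k\asymp\kappa$ also shows that a bound $\mathrm{err}_k=O(\sqrt\kappa/k^3)$ requires $r\ge9/2$, so the hypothesis of Theorem 9 in \citet{SBC} cannot be relaxed. For $r<3$, letting $\kappa\to\infty$ shows that $k^{-2r/3}$ is the exact worst-case order on smooth convex functions.

In the proofs we normalize $L=s=1$, so that $\mu=1/\kappa$. We write $v_k=x_k-x_{k-1}$, with $v_0=0$ and $\beta_0=0$. Constants depend only on $r$.

\subsection{Proof of the Upper Bound}
Smoothness and strong convexity give, for every $x$,
\begin{equation}\label{basic}
f(x_{k+1})\le f(x)+\tfrac{1-\mu}2\|y_k-x\|^2-\tfrac12\|x_{k+1}-x\|^2.
\end{equation}
Set
\[
H_k=f(x_k)+\tfrac12\|v_k\|^2,\qquad\delta_k=\tfrac12\|x_k\|^2-\tfrac12\|x_{k-1}\|^2,\qquad P_k=f(x_k)+\delta_k.
\]
Note that $\|y_k\|^2=\|x_k\|^2+2\beta_k\delta_k+(\beta_k+\beta_k^2)\|v_k\|^2$. Taking $x=x_k$ and $x=0$ in \eqref{basic} thus yields
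\begin{equation}\label{two}
\begin{aligned}
H_{k+1}&\le H_k-\tfrac12\big(1-(1-\mu)\beta_k^2\big)\|v_k\|^2,\\
P_{k+1}&\le P_k+\|v_k\|^2-f(x_k)-(1-\beta_k)\delta_k.
\end{aligned}
\end{equation}

\emph{Late iterations.} Let $k_0=\lceil8r\sqrt\kappa\,\rceil$, $\alpha_k=\frac23(r/k+\mu/2)$ and $G_k=H_k+\alpha_kP_k$. Strong convexity gives $|\delta_k|\le2\sqrt\kappa H_k$ and $|P_k|\le3\sqrt\kappa H_k$. Hence $H_k/2\le G_k\le3H_k/2$ when $k\ge k_0$ and $\kappa\ge16$. In the first line of \eqref{two}, the coefficient of $-\|v_k\|^2$ is $\frac32\alpha_k+O(\alpha_k^2)$. Also $\alpha_{k+1}=\alpha_k+O(\alpha_k^2)$. Consequently
\[
G_{k+1}\le G_k-\alpha_kH_k+C\sqrt\kappa\,\alpha_k^2H_k\le\big(1-\alpha_k+C\sqrt\kappa/k^2+C\mu^{3/2}\big)G_k.
\]
For large $\kappa$, multiplying these inequalities gives
\begin{equation}\label{late}
H_k\le CH_{k_0}(k_0/k)^{2r/3}\e^{-k/(4\kappa)},\qquad k\ge k_0.
\end{equation}

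\emph{Early iterations, $r\ge3$.} The proof of Theorem 6 in \citet{SBC} shows that for $r\ge3$ and $k\ge1$,
\[
\frac{2(k+r-2)^2}{(r-1)^2}f(x_k)+\Big\|x_k+\frac{k-1}{r-1}v_k\Big\|^2\le\|x_0\|^2.
\]
This proves the upper bound for $k\le k_0$. It also gives $\|x_{k_0}\|^2\le2\kappa f(x_{k_0})\le C\|x_0\|^2$, hence $\|v_{k_0}\|\le C\|x_0\|/k_0$ and $H_{k_0}\le C\|x_0\|^2/k_0^2$. Now apply \eqref{late}.

\emph{Early iterations, $r<3$.} We rederive the rate of \citet{AAD20}, since we need its dependence on $x_0$. Put $\alpha=2r/3<2$, $\xi=\alpha+\alpha^2/2$ and
\[
\tilde G_k=H_k+\frac\alpha kP_k+\frac\xi{2k^2}\|x_{k-1}\|^2.
\]
Since $\delta_k=\ip{x_{k-1}}{v_k}+\|v_k\|^2/2$ and $\xi>\alpha^2$, we have $\tilde G_k\asymp H_k+\|x_{k-1}\|^2/k^2$ and $|\delta_k|\le Ck\tilde G_k$. Dropping $\mu$ from \eqref{two}, we get
\[
\tilde G_{k+1}\le\tilde G_k-\frac\alpha kH_k+\frac{\xi-\alpha(r+1)}{k^2}\delta_k-\frac\xi{k^3}\|x_{k-1}\|^2+\frac C{k^2}\tilde G_k\le\Big(1-\frac\alpha k+\frac C{k^2}\Big)\tilde G_k,
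\]
because $\xi-\alpha(r+1)=-\alpha^2$. As $H_1\le f(x_0)$, we have $\tilde G_1\le C\|x_0\|^2$, and so $H_k\le C\|x_0\|^2k^{-2r/3}$ for all $k$. Together with \eqref{late}, this proves the upper bound.\qed

\subsection{Proof of the Lower Bound}
On the cone $|x|$, the oscillations become faster as they decay, and the scheme soon damps them. We use instead a pulse that travels through ever new directions of a high-dimensional space. Its frequency can be chosen freely. We keep it above $\sqrt\mu$ and $1/k$, so that the pulse sees a cone, and low enough that the step size dissipates little. Appendix B carries this out and proves the following.

\begin{lemma}\label{lm:pulse}
For every $r>0$ there are $T_*$ and $C$ such that, whenever $T_*\le T\le\sqrt\kappa$ and $K\ge T/4$,
\[
\mathrm{err}_K\ge C^{-1}T^{-2}(T/K)^{2r/3}\e^{-CK/\kappa}.
\]
\end{lemma}

Assume $\kappa\ge T_*^2$. Take $T=T_*$ if $r<3$ and $T=\sqrt\kappa$ if $r\ge3$. The lemma then gives the lower bound of Theorem \ref{thm:discrete} for $k\ge T/4$.

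For $k<T/4$ we have $B_k\asymp k^{-2}$. Use $f(x)=\lambda x^2/2$ with $\lambda=1/(k(k+1))\in[\mu,1]$ and $x_0=1$. By induction, $0\le y_{i-1}\le1$ and $-\lambda i\le v_i\le0$ for $1\le i\le k$. Thus $x_k\ge1/2$ and $f(x_k)\ge1/(16k^2)$.\qed

\section{Discussion}
The gap between the exponents $2r/3$ and $r$ reflects real behavior of the ODE. Slowly vanishing friction removes energy with worst-case efficiency $\theta(\kappa)$, and the constant 3 arises as $2/\theta(\infty)$. For the scheme with step size $1/L$, the exponent $2r/3$ remains exact until linear convergence takes over.

Several questions are left open. We do not know whether the rate $t^{-r}$ holds in dimensions two to six, nor the exact exponent when both $\kappa$ and a dimension larger than one are fixed. Theorem \ref{thm:lower} identifies the exponent but not possible subpolynomial factors, and Theorem \ref{thm:discrete} does not identify the constant in the linear rate.

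Our examples are worst cases, built around one starting point. If $\nabla f$ is differentiable at $x^\star$, then $c_\kappa$ can be replaced by any number above $1/2$ along the tail of a trajectory. The proof of Theorem \ref{thm:upper} then gives $O(t^{-r+\varepsilon})$ for every $\varepsilon>0$, with a constant depending on $f$. It would be interesting to know whether some $f\in\SL$ has an exponent below $r$ from almost every starting point.

\appendix
\section*{Appendix A. Proof of Theorem \ref{thm:one}}
The change of variable $u=\mathrm{sgn}(x)\sqrt{2f(x)}$ is bi-Lipschitz. For $u\ne0$ let $q(u)=\d x/\d u=u/f'(x)$. Since $2\mu f\le f'^2\le2Lf$, we have $L^{-1/2}\le q\le\mu^{-1/2}$. Moreover, $uq'(u)=q\,(1-f''q^2)$ almost everywhere. So $q$ is a Lipschitz function of $\log|u|$ on each half-line.

By uniqueness, $H>0$ at all times. Write $u=R\cos\varphi$ and $\dot X=-R\sin\varphi$, where $R^2=2H$. Except at the isolated times when $u=0$,
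\[
\frac{\d\log R}{\d t}=-\frac rt\sin^2\varphi,\qquad\dot\varphi=\frac1{q(R\cos\varphi)}-\frac rt\sin\varphi\cos\varphi.
\]
Define
\[
T(R)=\int_0^{2\pi}q(R\cos\varphi)\,\d\varphi,\qquad S(R)=\int_0^{2\pi}q(R\cos\varphi)\sin^2\varphi\,\d\varphi.
\]
Both lie between positive constants and are Lipschitz in $\log R$. Let $I(R)$ be the integral of $q(u)$ over the disc $u^2+v^2\le R^2$. Integrating first in $v$ gives $I=R^2S$, and polar coordinates give $I'=RT$. Hence $\d\log I/\d\log R=T/S$.

For large $t$ we have $\dot\varphi\asymp1$. Let $t_m\asymp m$ be the time at which $\varphi=2\pi m$, and let $R_m=R(t_m)$. During one turn, $\log R$ changes by $O(1/m)$. Integrating with respect to $\varphi$ therefore gives
\[
t_{m+1}-t_m=T(R_m)+O(1/m),\qquad\log\frac{R_{m+1}}{R_m}=-\frac r{t_m}S(R_m)+O(1/m^2).
\]
It follows that
\[
\log\frac{I(R_{m+1})}{I(R_m)}=-\frac r{t_m}T(R_m)+O(1/m^2)=-r\log\frac{t_{m+1}}{t_m}+O(1/m^2).
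\]
The errors are summable, so $H(t_m)\asymp I(R_m)\asymp t_m^{-r}$. Since $H$ is monotone, the theorem follows.\qed

\section*{Appendix B. Proof of Lemma \ref{lm:pulse}}
We take $f$ to be the Moreau envelope of a $2\mu$--strongly convex function $h$. A gradient step for $f$ is then a proximal step for $h$. So it suffices to prescribe the iterates and fit $h$ to them.

\medskip\noindent\textbf{The pulse.}
Fix a smooth $\phi$ supported in $[0,1]$ with $\|\phi'\|_{L^2}=1$. Let $Y(\tau)=\phi(\cdot-\tau)\in L^2(\R)$ and $b=\|\phi''\|_{L^2}^2$. Then
\[
\|Y'\|^2=-\ip{Y''}Y=1,\qquad\|Y''\|^2=-\ip{Y'''}{Y'}=b.
\]
We choose constants in the following order: $A_1$ large, $A_2$ large, $\varepsilon$ small, and $T_*$ large. For $t\ge T/32$ define
\begin{gather*}
\eta=\varepsilon\Big[\Big(\frac Tt\Big)^{1/4}+\Big(\frac t{t+\kappa}\Big)^{1/4}\Big],\qquad\omega=\frac{\sqrt\mu+1/t}\eta,\qquad\hat\gamma=\frac rt+b\omega^2,\\
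V=\exp\Big(-\int_T^t\big(\tfrac23+A_2\eta\big)\hat\gamma\Big),\qquad\tau=\int_T^t\omega,\qquad X=\frac{\sqrt V}\omega\,Y(\tau).
\end{gather*}
We have $\eta\le4\varepsilon$, and we require $4\varepsilon\max\{A_1,A_2\}\le1/10$. Constants in $O(\cdot)$ below depend only on $r$ and $\phi$.

Note that $\eta^2\ge\varepsilon^2(T/t)^{1/2}$ and $\eta^2\ge\varepsilon^2(2\kappa)^{-1/4}$. Since $\kappa\ge T^2$, for large $T_*$ these give $\sqrt\mu+1/t\le\eta^2$. Thus
\begin{equation}\label{scales}
\omega\le\eta,\qquad1/t\le\eta\omega,\qquad\sqrt\mu\le\eta\omega,\qquad\hat\gamma=O(\eta\omega).
\end{equation}
For $1\le i\le3$, the $i$th derivatives of $\log\eta$, $\log\omega$ and $\log\hat\gamma$ are $O(t^{-i})$. By \eqref{scales}, these and the $i$th derivative of $\log V$ are $O((\eta\omega)^i)$. This has two consequences. First,
\[
X^{(i)}=\sqrt V\omega^{i-1}\big(Y^{(i)}(\tau)+O(\eta)\big).
\]
Second, on any interval where $\tau$ varies by at most $2$, each of $t,\eta,\omega,\hat\gamma,V$ varies by a factor $1+O(\eta)$.

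Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/16]$ and to $1$ on $[1/8,\infty)$. Set
\[
x_k=\chi(k/T)X(k),\qquad v_k=x_k-x_{k-1},\qquad g_k=\beta_{k-1}v_{k-1}-v_k,
\]
where $x_k=0$ for $k\le T/16$. Call $k$ \emph{regular} if $T/8+3\le k\le K$. One step changes $\tau$ by $O(\eta)$, and $1-\beta_{k-1}=r/(k+r-2)$. So for regular $k$,
\begin{equation}\label{expand}
\begin{gathered}
v_k=\sqrt V\,(Y'+O(\eta)),\qquad g_k=-\sqrt V\omega\,(Y''+O(\eta)),\\
g_k-g_{k-1}=-\sqrt V\omega^2\,(Y'''+O(\eta)),
\end{gathered}
\end{equation}
where the right-hand sides may be evaluated at any $t\in[k-1,k]$.

\medskip\noindent\textbf{Function values.}
Define $h_1,\dots,h_K$ by
\[
h_K=V(K)-\tfrac12\|v_K\|^2,\qquad h_k-h_{k-1}=\tfrac12\ip{g_k+g_{k-1}}{v_k},
\]
and put $E_k=h_k+\|v_k\|^2/2$. Using $v_k+g_k=\beta_{k-1}v_{k-1}$ and \eqref{expand}, we find for regular $k-1$ and $k$ that
\begin{align*}
E_{k-1}-E_k&=\tfrac12(1-\beta_{k-1}^2)\|v_{k-1}\|^2+\tfrac12\|g_k\|^2+\tfrac12\ip{g_k-g_{k-1}}{v_k}\\
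&=\int_{k-1}^k(1+O(\eta))\,\hat\gamma V\,\d t.
\end{align*}
We compare this with $V$ and with $U=(3/2-A_1\eta)V$. Since $|\dot\eta|\le\eta/t\le\eta\hat\gamma/r$,
\[
-\dot V\le\tfrac45\hat\gamma V,\qquad-\dot U\ge\big(1+A_2\eta-O(A_1\eta)\big)\hat\gamma V.
\]
For $A_2$ large and $\varepsilon$ small, backward induction from $E_K=V(K)$ gives $V(k)\le E_k\le U(k)$ for regular $k$. Hence
\[
V/3\le h_k\le(1-A_1\eta+O(\eta))V.
\]
On the other hand, $\ip{g_k}{x_k}=(1+O(\eta))V$ and $\mu\|x_k\|^2=O(\eta^2)V$. For $A_1$ large and $\varepsilon$ small, we conclude that
\begin{equation}\label{origin}
\mu\|x_k\|^2\le h_k\le\ip{g_k}{x_k}-\mu\|x_k\|^2\qquad(k\text{ regular}).
\end{equation}

\medskip\noindent\textbf{Convexity along the pulse.}
Add an index $\infty$ with $x_\infty=g_\infty=0$ and $h_\infty=0$, and define
\[
Q(j,k)=h_j-h_k-\ip{g_k}{x_j-x_k}-\mu\|x_j-x_k\|^2.
\]
We claim that $Q(j,k)\ge0$ if each index is regular or $\infty$. If one index is $\infty$, this is \eqref{origin}. Otherwise let $\Delta=\tau(j)-\tau(k)$. If $|\Delta|>2$, then $x_j$ is orthogonal to $x_k$ and to $g_k$, because their supports are disjoint. The claim again follows from \eqref{origin}.

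Suppose $|\Delta|\le2$, and let $\bar x,\bar g$ be the piecewise linear interpolants of $x_k,g_k$. The definition of $h_k$ gives
\begin{equation}\label{double}
h_j-h_k-\ip{g_k}{x_j-x_k}=\int_k^j\!\int_k^t\ip{\bar g'(u)}{\bar x'(t)}\,\d u\,\d t.
\end{equation}
Insert \eqref{expand} and change variables to $\tau$. The right-hand side becomes $V(k)$ times
\[
\int_0^\Delta\ip{Y''(0)-Y''(\tau)}{Y'(\tau)}\,\d\tau+O(\eta\Delta^2)=\tfrac12\|Y'(\Delta)-Y'(0)\|^2+O(\eta\Delta^2).
\]
The ratio $\|Y'(\Delta)-Y'(0)\|^2/\Delta^2$ is continuous and positive on $[-2,2]$, with value $b$ at $0$. Also $\mu\|x_j-x_k\|^2=O(\eta^2\Delta^2)V(k)$. The claim follows for small $\varepsilon$.

\medskip\noindent\textbf{Starting from rest.}
From now on, constants may also depend on $A_1,A_2,\varepsilon$, which are fixed in terms of $r$. On $[T/32,T]$ we have $V\asymp1$ and $\omega\asymp1/T$. Thus for $k\le\min\{T,K\}$,
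\[
\|x_k\|\le CT,\quad\|v_k\|\le C,\quad\|g_k\|\le C/T,\quad\|g_k-g_{k-1}\|\le C/T^2,\quad|h_k|\le C.
\]
By \eqref{double} and $\mu\le T^{-2}$, we get $|Q(j,k)|\le C(j-k)^2/T^2$ when both indices are at most $T$. We also have $Q\ge-C$ for all pairs. Indeed, the only remaining pairs have one index below $T/8+3$ and the other above $T$. For these the cross terms vanish by orthogonality, while $h_k$, $\ip{g_k}{x_k}$ and $\mu\|x_k\|^2$ are bounded.

One more coordinate compensates for the negative values of $Q$. Let $z_{-1}=z_0=1$, $z_\infty=0$ and
\[
z_k=\max\Big\{0,\ \frac{z_{k-1}+\beta_{k-1}(z_{k-1}-z_{k-2})}{1+4/T^2}\Big\}.
\]
This sequence is nonincreasing. While it is positive, its decrements $d_k=z_{k-1}-z_k$ obey $d_k=\beta_{k-1}d_{k-1}+4z_k/T^2$. By induction, $d_k\le4k/T^2$ and $z_k\ge1/2$ for $k\le T/4$. For large $k$, products of the $\beta_i$ over subintervals of $[k/2,k]$ are bounded below. It follows that $d_k\ge c/T$ for $T/32\le k\le T/4$.

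We claim that, with $M=C_0T$ and $C_0$ large,
\begin{equation}\label{allpairs}
Q(j,k)+(M/T)^2(z_j-z_k)^2\ge0\qquad\text{for all }j,k\in\{1,\dots,K,\infty\}.
\end{equation}
If both indices are at least $T/8+3$, then $Q\ge0$. If both are at most $T/16$, then $Q=0$. If both lie in $[T/32,T/4]$, then $|Q|\le C(j-k)^2/T^2$ and $|z_j-z_k|\ge c|j-k|/T$. In every other case, the interval between the two indices contains a part of $[T/32,T/4]$ of length $T/32$. Then $|z_j-z_k|\ge c$, while $Q\ge-C$. This proves \eqref{allpairs}.

\medskip\noindent\textbf{The objective.}
In the finite-dimensional space $\mathrm{span}\{x_1,\dots,x_K\}\times\R$, put
\[
u_k=(x_k,Mz_k),\qquad\hat g_k=(g_k,\,4Mz_k/T^2),\qquad\hat h_k=h_k+2M^2z_k^2/T^2.
\]
Define
\[
h(u)=\max_{k\in\{1,\dots,K,\infty\}}\big\{\hat h_k+\ip{\hat g_k}{u-u_k}+\mu\|u-u_k\|^2\big\}
\]
when the last coordinate of $u$ is nonnegative, and $h(u)=\infty$ otherwise. By \eqref{allpairs} and $\mu\le T^{-2}$, we have $h(u_k)=\hat h_k$ and $\hat g_k\in\partial h(u_k)$. In particular, $\min h=h(0)=0$.

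Let $f(u)=\min_{u'}\{h(u')+\|u-u'\|^2/2\}$. This function has a $1$--Lipschitz gradient and is strongly convex with modulus $2\mu/(1+2\mu)\ge\mu$. Its minimum is $f(0)=0$, and $u-\nabla f(u)$ is the proximal point of $h$ at $u$.

Start \eqref{scheme} at $u_0=(0,M)$, and put $u_{-1}=u_0$. The vector $u_{k-1}+\beta_{k-1}(u_{k-1}-u_{k-2})-u_k$ equals $\hat g_k$ if $z_k>0$. If $z_k=0$, it equals $\hat g_k$ plus an outward normal to the domain of $h$. In both cases it lies in $\partial h(u_k)$. By induction, the iterates of the scheme are exactly $u_1,\dots,u_K$. The subgradient inequality at $u_K$ gives
\[
f(u_K)\ge\hat h_K-\tfrac12\|\hat g_K\|^2\ge h_K-\tfrac12\|g_K\|^2\ge V(K)/4.
\]

It remains to estimate $V(K)$. If $K\le T$, then $V(K)\ge1$. If $K\ge T$, the bounds
\[
\frac\eta t\le\frac\varepsilon t\Big[\Big(\frac Tt\Big)^{1/4}+\Big(\frac t\kappa\Big)^{1/4}\Big],\qquad\omega^2\le\frac2{\varepsilon^2}\Big[\mu\Big(1+\frac\kappa t\Big)^{1/2}+\frac1{T^{1/2}t^{3/2}}\Big]
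\]
show that $\int_T^K(\eta/t+\omega^2)\,\d t\le C(1+K/\kappa)$. In both cases $V(K)\ge c(T/K)^{2r/3}\e^{-CK/\kappa}$. Dividing by $\|u_0\|^2=C_0^2T^2$ proves the lemma.\qed

\end{document}
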